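\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{\operatorname{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{On the Optimality of the Midpoint Method in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a min-max or min-max regret problem with $K$ cost scenarios, optimizing against the average scenario gives a $K$-approximation. Scenario aggregation lowers this factor to $\varepsilon K$ if the problem can be approximated well for a fixed number of scenarios. What happens otherwise has been open, most notably for minimum $s$-$t$ cut, where the known lower bounds are only logarithmic in $K$.

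We show that the midpoint method is optimal for this problem. For every fixed $K\ge2$ and $\varepsilon>0$, both robust versions are NP-hard to approximate within $K-\varepsilon$. Our reduction starts from the recent hardness result for uniform sparsest cut, or alternatively from the Small-Set Expansion Hypothesis. We then show that cuts are the only obstacle in a broad class of problems. For every finite constraint language and each of the two criteria, either the robust problem contains robust $s$-$t$ cut, or it has an approximation guarantee independent of $K$. In the second case we determine the best such guarantee exactly.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be a nonempty set of feasible solutions, and let $c_1,\dots,c_K\in\mathbb{Q}^n_{\ge0}$ be cost scenarios. We study the min-max problem
\[ \min_{x\in\X}\ \max_{i\in[K]}\ c_i^tx \]
and the min-max regret problem
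\[ \min_{x\in\X}\ \max_{i\in[K]}\ \bigl(c_i^tx-\opt(c_i)\bigr), \]
where $\opt(c)=\min_{x\in\X}c^tx$ is the value of the nominal problem. Overviews are given in \cite{ABV09,KZ16}.

The midpoint method solves the nominal problem for the average scenario. This minimizes the sum of the $K$ costs, and also the sum of the $K$ regrets, so it is a $K$-approximation for both criteria. Chassein and Goerigk \cite{CG} average within groups of scenarios instead. They obtain an $(\varepsilon K)$-approximation for every constant $\varepsilon>0$, provided that the problem with a fixed number of scenarios (suitably generalized in the case of regret) has a 2-approximation. This covers shortest path, spanning tree and selection. For shortest path, polylogarithmic guarantees in quasi-polynomial time have since been found \cite{LXZ}.

Minimum $s$-$t$ cut has resisted all improvement. With a fixed number of scenarios it is strongly NP-hard and has no FPTAS \cite{PY,ABV08}. With an unbounded number, it cannot be approximated within $\log^{1-\varepsilon}K$ unless NP has quasi-polynomial algorithms \cite{KZ09}. The best guarantee in terms of $K$ is still $K$. This raises two questions. Can the midpoint method be beaten for cuts? And which property of a problem decides whether it can be beaten?

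We answer the first question in the negative: for no value of $K\ge 2$ can the factor $K$ be improved by any $\varepsilon>0$ (Theorem~\ref{thm:cut}).

We answer the second question for all problems that are described by local constraints over a finite domain. Fix a finite set $D$ of at least two labels and a finite set $\Gamma$ of relations on $D$, called a \emph{language}. A \emph{$\Gamma$-instance} consists of variables $v\in W$, lists $L_v\subseteq D$, and constraints $R(v_1,\dots,v_r)$ with $R\in\Gamma$. Its \emph{solutions} are the labelings $x\in D^W$ that respect all lists and constraints. Costs are placed on \emph{items} $(v,a)\in W\times D$, and $x$ \emph{uses} $(v,a)$ if $x_v=a$. Identifying solutions with the incidence vectors of their items gives a set $\X$ as above. This class includes closure problems, vertex cover, representatives selection with bounded groups, and all minimum cost homomorphism problems.

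A set of items is \emph{blocking} if every solution uses at least one of them. Let $h(\Gamma)$ be the supremum of the sizes of inclusion-minimal blocking sets, taken over all feasible $\Gamma$-instances. A single unconstrained variable shows that $h(\Gamma)\ge|D|$. The min-max problem is governed by this number (Theorem~\ref{thm:minmax}). The regret problem is governed in addition by one algebraic property, the existence of a Pixley operation (Theorem~\ref{thm:regret}). Table~\ref{results} lists the results.

\begin{table}[htbp]
\centering
\begin{tabular}{l|l|cc|c}
 & Problem & LB & UB & LB holds for\\ \hline
Min-Max & $s$-$t$ cut & $K-\varepsilon$ & $K$ & every fixed $K\ge2$\\
 & $h(\Gamma)=\infty$ & $K-\varepsilon$ & $K^{*}$ & every fixed $K\ge2$\\
 & $h(\Gamma)<\infty$ & $h(\Gamma)-\varepsilon$ & $h(\Gamma)$ & unbounded $K$\\ \hline
Regret & $s$-$t$ cut & $K-\varepsilon$ & $K$ & every fixed $K\ge2$\\
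 & no Pixley operation & $K-\varepsilon$ & $K^{*}$ & every fixed $K\ge2$\\
 & Pixley operation & $h(\Gamma)-\varepsilon$ & $h(\Gamma)$ & unbounded $K$
\end{tabular}
\caption{Inapproximability (LB) and approximation guarantees (UB). The bounds $K$ come from the midpoint method, and those marked $*$ assume a polynomially solvable nominal problem. All other entries are proved here.}\label{results}
\end{table}

The closest classifications concern a single scenario. Takhanov \cite{Tak} determined the languages with a polynomially solvable nominal problem. DeHaan, Huang and Lee \cite{DHL} showed that a constant-factor approximation requires a near-unanimity polymorphism, and gave a $|D|$-approximation for languages preserved by the dual discriminator. Several simultaneous objectives were studied in \cite{BKS} for maximum constraint satisfaction.

The NP-hardness of the factor $K-\varepsilon$ rests on a recent preprint \cite{OAI}, which we use as a black box (Fact~\ref{fact:sparse}). We also derive the same bound from the Small-Set Expansion Hypothesis, using only published results. Our algorithms, our reductions and the lower bounds $h(\Gamma)-\varepsilon$ depend on neither source.

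Section~\ref{cut} treats $s$-$t$ cuts. Section~\ref{minmax} classifies min-max problems, and Section~\ref{regret} classifies min-max regret problems. Section~\ref{conc} concludes.

\section{Minimum $s$-$t$ Cut}\label{cut}

The idea of the reduction is as follows. We place $K$ consecutive stages between $s$ and $t$, and scenario $i$ pays for stage $i$. A cut that stays within one stage costs $1$ in one scenario. A cut that is spread evenly over all stages costs only $1/K$ in each scenario, but it has to split the layers between the stages. We build these layers from a graph in which cheap splits are hard to find. Using scenarios to enforce balance goes back to the reductions from minimum bisection in \cite{PY,ABV08}.

Let $G=(V,E)$ be an undirected graph with weights $w\ge0$ and a probability distribution $\mu$ on $V$. All numbers are rational. Write $\delta S$ for the set of edges leaving $S\subseteq V$, and put $\var(S)=\mu(S)(1-\mu(S))$. Call $S$ \emph{$\beta$-balanced} if $\beta\le\mu(S)\le1-\beta$.

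\begin{fact}[\cite{OAI}]\label{fact:sparse}
For every $C>1$ there is a $\beta>0$ such that, given $G$, $w$ and $\phi>0$ with $\mu$ uniform, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some $\beta$-balanced set $S$ has $w(\delta S)\le\phi\var(S)$.
\item No: every set $S$ has $w(\delta S)\ge C\phi\var(S)$.
\end{itemize}
\end{fact}

The gap is Theorem~1.1 of \cite{OAI}. The balance of the cut in the Yes case is in Section~8.3 there, see also \cite[Lemma~3]{Bon}.

We need a chain of cheap sets of prescribed sizes, and Fact~\ref{fact:sparse} provides just one set. We therefore pass to a Cartesian power. For $N\in\mathbb{N}$, let $\Omega=V^N$ carry the product distribution $\nu=\mu^N$, and put $\var(T)=\nu(T)(1-\nu(T))$ for $T\subseteq\Omega$. Two tuples are adjacent if they differ in a single position, and their entries there form an edge $e\in E$. This edge has weight $w(e)\mu^{N-1}(z)$, where $z$ consists of the common entries.

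For $r\in[N]$ and $z\in V^{N-1}$, the \emph{slice} $T_{r,z}\subseteq V$ consists of those $v$ whose insertion into $z$ at position $r$ gives an element of $T$. The total weight of the edges leaving $T$ is
\[ \partial T=\sum_{r=1}^N\mathbb{E}_{z\sim\mu^{N-1}}\,w(\delta T_{r,z}). \]
Part (a) of the next lemma is the standard tensorization of expansion (see, e.g., \cite{ST}).

\begin{lemma}\label{lem:power}
\textup{(a)} If $\partial T<\lambda\var(T)$ with $\lambda>0$, then some slice $S$ of $T$ has $w(\delta S)<\lambda\var(S)$.

\textup{(b)} If a $\beta$-balanced set $S$ has $w(\delta S)\le\phi\var(S)$, then there are sets $\Omega=T_0\supseteq T_1\supseteq\dots\supseteq T_K=\emptyset$ with $\partial T_i\le\phi$ and $\nu(T_{i-1}\setminus T_i)\le1/K+(1-\beta)^N$ for all $i\in[K]$.
\end{lemma}
\begin{proof}
(a) The Efron--Stein inequality \cite{ES} gives $\var(T)\le\sum_r\mathbb{E}_z\var(T_{r,z})$. If no slice were as claimed, we would get $\partial T\ge\lambda\var(T)$.

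(b) Let $m=\max\{\mu(S),1-\mu(S)\}\le1-\beta$. Assign to each tuple the bit string that records which of its entries lie in $S$, and order the strings lexicographically. Every string has positive probability at most $m^N$. Let $T_i$ be the set of tuples in the longest initial segment of probability at most $1-i/K$. These sets are nested and have the stated sizes.

Suppose $T_i\ne\emptyset$, and let $b$ be the last string of its segment. Every slice of $T_i$ is one of $\emptyset$, $S$, $V\setminus S$ and $V$. A slice in direction $r$ is $\emptyset$ or $V$ unless the first $r-1$ bits of $z$ agree with $b$, which has probability at most $m^{r-1}$. Hence
\[ \partial T_i\le\sum_{r\ge1}m^{r-1}w(\delta S)\le\frac{\phi\, m(1-m)}{1-m}\le\phi. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:layers}
Fix $K\ge2$, $\beta>0$ and a rational $\gamma\in(0,1/4]$. Given $G,w,\mu$ and $\phi>0$, one can construct in polynomial time an undirected $s$-$t$ cut instance with $K$ scenarios and the following properties.
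\begin{enumerate}
\item Every scenario has $\opt(c_i)=0$.
\item If some $\beta$-balanced set $S$ has $w(\delta S)\le\phi\var(S)$, then some cut costs at most $1/K+K\gamma$ in every scenario.
\item From any cut that costs at most $1-2\gamma$ in every scenario, one can compute in polynomial time a set $S$ with $w(\delta S)<2\gamma^{-2}\phi\var(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a constant $N$ with $(1-\beta)^N\le\gamma$. Take copies of $\Omega$ as layers $0,\dots,K$. For $i\in[K]$ and $\omega\in\Omega$, join the copies of $\omega$ in layers $i-1$ and $i$ by an edge. It costs $\nu(\omega)$ in scenario $i$ and $0$ in all other scenarios. Inside each of the layers $1,\dots,K-1$, insert the edges of the Cartesian power. In every scenario they cost $\gamma/\phi$ times their weight. Finally, contract layer $0$ to $s$ and layer $K$ to $t$.

A cut is described by the parts $T_0=\Omega,T_1,\dots,T_{K-1},T_K=\emptyset$ of the layers that lie on the side of $s$. Its cost in scenario $i$ is
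\begin{equation}\label{eq:cost}
\nu(T_{i-1}\triangle T_i)+\frac{\gamma}{\phi}\sum_{j=1}^{K-1}\partial T_j .
\end{equation}
For the first property, choose $i'\ne i$, and take $T_j=\Omega$ for $j<i'$ and $T_j=\emptyset$ otherwise. For the second, the sets from Lemma~\ref{lem:power}(b) cost at most $1/K+\gamma+(K-1)\gamma$.

For the third, we claim that $\gamma\le\nu(T_j)\le1-\gamma$ for some $j$. Otherwise there is an $i$ with $\nu(T_{i-1})>1-\gamma$ and $\nu(T_i)<\gamma$, and scenario $i$ costs more than $1-2\gamma$. For this $j$ we have $\var(T_j)\ge\gamma/2$, and \eqref{eq:cost} gives $\partial T_j<\phi/\gamma$. Thus $\partial T_j<2\gamma^{-2}\phi\var(T_j)$. By Lemma~\ref{lem:power}(a), one of the polynomially many slices of $T_j$ is as required.
\end{proof}

The main result of this section follows.

\begin{theorem}\label{thm:cut}
For every fixed $K\ge2$ and $\varepsilon>0$, it is NP-hard to approximate min-max $s$-$t$ cut or min-max regret $s$-$t$ cut with $K$ scenarios within $K-\varepsilon$. This holds in undirected graphs.
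\end{theorem}
\begin{proof}
We may assume that $\varepsilon\le1$ is rational. Put $\gamma=\varepsilon/(2K^3)$ and $C=2\gamma^{-2}$. Then
\begin{equation}\label{eq:gap}
(K-\varepsilon)\Bigl(\frac1K+K\gamma\Bigr)\le1-\frac{\varepsilon}{K}+K^2\gamma=1-K^2\gamma\le1-2\gamma .
\end{equation}
Take $\beta$ from Fact~\ref{fact:sparse} and apply Lemma~\ref{lem:layers}. Cost and regret coincide by the first property. The optimal value is at most $1/K+K\gamma$ in the Yes case, and greater than $1-2\gamma$ in the No case. By \eqref{eq:gap}, a $(K-\varepsilon)$-approximation distinguishes the two.
\end{proof}

Here is the second derivation. Raghavendra, Steurer and Tulsiani \cite[Theorem~3.5 and Corollary~3.6]{RST} prove the following under the Small-Set Expansion Hypothesis. Let $\mu$ be proportional to the weighted degrees, which are scaled to sum to $1$. There is a $c>0$ such that, for arbitrarily small $\eta>0$, it is NP-hard to distinguish two cases. In the Yes case, some $S^*$ with $\mu(S^*)=1/2$ has $w(\delta S^*)\le\eta$. In the No case, every $S$ with $1/10<\mu(S)\le1/2$ has $w(\delta S)\ge c\sqrt\eta\,\mu(S)$.

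\begin{corollary}\label{cor:sse}
Independently of Fact~\ref{fact:sparse}, the conclusion of Theorem~\ref{thm:cut} holds (with Turing reductions) under the Small-Set Expansion Hypothesis.
\end{corollary}
\begin{proof}
Suppose we have a $(K-\varepsilon)$-approximation, and define $\gamma$ and $C$ as above. Consider a Yes instance. Starting from $U=\emptyset$, we grow a set with $w(\delta U)\le6C\eta\,\mu(U)$.

While $\mu(U)\le1/10$, let $\mu'$ be $\mu$ conditioned on $V\setminus U$. With respect to $\mu'$, the set $S^*$ is $4/9$-balanced and has $\var(S^*)\ge1/5$. Apply Lemma~\ref{lem:layers} with $\mu'$ and $\phi=5\eta$, and run the approximation algorithm. By \eqref{eq:gap} we obtain a set $S$ with $w(\delta S)<5C\eta\,\mu'(S)(1-\mu'(S))$. Complementing it if necessary, we have $0<\mu'(S)\le1/2$. Then $w(\delta S)\le6C\eta\,\mu(S\setminus U)$, so replacing $U$ by $U\cup S$ preserves the invariant.

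After at most $|V|$ rounds we have $1/10<\mu(U)\le11/20$. The smaller side $S$ of this cut has $\mu(S)>1/10$ and $w(\delta S)\le8C\eta\,\mu(S)$. If $\eta$ is so small that $8C\eta<c\sqrt\eta$, then no such set exists in a No instance.
\end{proof}

In particular, $s$-$t$ cut does not meet the hypothesis of the aggregation theorem in \cite{CG}, and no other technique can deliver its conclusion.

\section{Min-Max Approximation}\label{minmax}

We now turn to general languages. If all minimal blocking sets are small, then a covering LP can be rounded by a threshold. Large minimal blocking sets resemble long $s$-$t$ paths, each of which a cut has to meet. The main work of this section is to turn this resemblance into a reduction that loses nothing in the approximation factor.

An operation $f\colon D^m\to D$ is a \emph{polymorphism} of $\Gamma$ if applying it coordinatewise to $m$ tuples of a relation in $\Gamma$ always gives a tuple of that relation. It is \emph{conservative} if it always returns one of its arguments. Conservative polymorphisms map solutions to solutions. The projections $\pi_1,\dots,\pi_m$ are examples.

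The conservative $m$-ary polymorphisms are themselves the solutions of a $\Gamma$-instance $I_m$. Its variables are the tuples $z\in D^m$, with lists $\{z_1,\dots,z_m\}$. It has one constraint for each relation of $\Gamma$ and each choice of $m$ tuples from that relation.

An operation of arity $m\ge3$ is a \emph{near-unanimity} operation if it returns $a$ whenever at least $m-1$ arguments equal $a$. If $\Gamma$ has a conservative near-unanimity polymorphism, then one can find a solution of a $\Gamma$-instance, or decide that there is none, in polynomial time \cite{FV,JCC}. We call an operation \emph{repeating} if its value always occurs at least twice among its arguments.

\begin{lemma}\label{lem:repeat}
We have $h(\Gamma)<\infty$ if and only if $\Gamma$ has a repeating polymorphism. In this case it has a conservative near-unanimity polymorphism.
\end{lemma}
\begin{proof}
Let $g$ be a repeating polymorphism of arity $m$. Suppose that a minimal blocking set $B$ contains distinct items $b_1,\dots,b_m$. By minimality, there are solutions $x^1,\dots,x^m$ such that $b_j$ is the only item of $B$ used by $x^j$. Every item used by the solution $g(x^1,\dots,x^m)$ is used by two of the $x^j$. So this solution avoids $B$, a contradiction. Hence $h(\Gamma)<m$.

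Conversely, let $m=h(\Gamma)+1\ge3$. In $I_m$, let $B_j$ consist of the items $(z,z_j)$ such that the label $z_j$ occurs only once in $z$. These sets are disjoint, and $\pi_j$ uses no item of $B_l$ for $l\ne j$. If $B_1\cup\dots\cup B_m$ were blocking, it would have a blocking subset with fewer than $m$ items. This subset would miss some $B_j$, and $\pi_j$ would avoid it. So some solution of $I_m$ avoids all $B_j$. It is repeating, and hence a conservative near-unanimity operation.
\end{proof}

\begin{lemma}\label{lem:round}
If $h=h(\Gamma)<\infty$, then the min-max problem has a polynomial-time $h$-approximation for unbounded $K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:repeat} we can test feasibility, so we can list all blocking sets with at most $h$ items. Solve the relaxation
\[ \min\Bigl\{\max_{i\in[K]}c_i^ty\ :\ y\ge0,\ \sum_{b\in B}y_b\ge1\text{ for all blocking }B\text{ with }|B|\le h\Bigr\}. \]
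Delete all items with $y_b<1/h$ from the lists. The deleted items contain no blocking set of size at most $h$, and hence no blocking set at all. So a solution $x$ remains, and we can find it. It satisfies $x\le hy$.
\end{proof}

\begin{lemma}\label{lem:rainbow}
If $h=h(\Gamma)<\infty$ and $K$ is unbounded, then both the min-max and the min-max regret problem are NP-hard to approximate within $h-\varepsilon$, for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Guruswami and Lee \cite{GL} show that for all $Q,h\ge2$, the following two cases are NP-hard to distinguish for a $Qh$-uniform hypergraph. Either it has an $h$-coloring in which every hyperedge has at least $Q-1$ vertices of each color, or every $h$-coloring has a monochromatic hyperedge.

Fix a $\Gamma$-instance with a minimal blocking set $\{b_1,\dots,b_h\}$, and solutions $x^j$ that use only $b_j$ from this set. Take a disjoint copy of the instance for every vertex of the hypergraph. For each hyperedge $e$ and each $j\in[h]$, create a scenario with cost $1$ on the copies of $b_j$ at the vertices of $e$, and cost $0$ elsewhere. All nominal optima are $0$ because $h\ge2$, so cost and regret coincide.

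In the first case, use $x^j$ at the vertices of color $j$. This costs at most $Qh-(h-1)(Q-1)=Q+h-1$ in every scenario. In the second case, take any solution and color each vertex with some $j$ such that its copy uses $b_j$. A monochromatic hyperedge gives a scenario of cost $Qh$. The ratio $Qh/(Q+h-1)$ tends to $h$ as $Q$ grows.
\end{proof}

It remains to treat $h(\Gamma)=\infty$. We say that $\Gamma$ \emph{simulates cuts with shifts} if every undirected $s$-$t$ cut instance with scenarios $c_1,\dots,c_K$ can be turned, in polynomial time, into a $\Gamma$-instance with scenarios $c'_1,\dots,c'_K$ and numbers $d_1,\dots,d_K$ such that the following holds.
\begin{itemize}
\item For every cut $S$ there is a solution $x$ with $(c'_i)^tx-d_i=c_i(\delta S)$ for all $i$.
\item From every solution $x$ we can compute in polynomial time a cut $S$ with $c_i(\delta S)\le(c'_i)^tx-d_i$ for all $i$.
\end{itemize}
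Then $\opt(c'_i)-d_i=\opt(c_i)$. So any approximation guarantee for the regret problem over $\Gamma$ carries over to regret $s$-$t$ cut with the same $K$. If all $d_i$ are zero, we say that $\Gamma$ \emph{simulates cuts}, and guarantees for the min-max problem carry over as well.

Our gadget will be the instance $I_3$. For a ternary operation $f$, write
\[ f^-(x,y)=f(x,x,y),\qquad f^+(x,y)=f(x,y,y). \]
Let $M$ be the set of items $((x,y,z),y)$ of $I_3$ with $y\notin\{x,z\}$. A solution $f$ of $I_3$ avoids $M$ exactly if $f(x,y,z)\in\{x,z\}$ for all arguments.

For $F\subseteq M$, define an undirected graph $H_F$ on the conservative binary polymorphisms of $\Gamma$. It has an edge $\{f^-,f^+\}$ for every solution $f$ of $I_3$ that avoids $F$. Every vertex $p$ has a loop, given by $f(x,y,z)=p(x,z)$, which avoids all of $M$. In $H_\emptyset$, the middle projection gives an edge between $\pi_1$ and $\pi_2$. We distinguish whether these two vertices are still connected in $H_M$.

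\begin{lemma}\label{lem:gadget}
If $\pi_1$ and $\pi_2$ are not connected in $H_M$, then $\Gamma$ simulates cuts.
\end{lemma}
\begin{proof}
Choose a maximal $F\subseteq M$ such that $\pi_1$ and $\pi_2$ are connected in $H_F$. Pick $b\in M\setminus F$ and put $H=H_{F\cup\{b\}}$. Some edge of $H_F$ joins two different components of $H$. Let $f$ give this edge, put $p=f^-$ and $q=f^+$, and let $A$ be the component of $p$ in $H$. Note that $f$ uses $b$.

A \emph{block} is a family of variables indexed by the pairs $(x,y)\in D^2$ with $x\ne y$, with lists $\{x,y\}$. Its labelings correspond to the conservative binary operations. A \emph{link} from one block to another is a copy of $I_3$ with the items of $F$ deleted. Its variables $(x,x,y)$ with $x\neq y$ are identified with the first block, and its variables $(x,y,y)$ with $x\neq y$ with the second. All its other variables are private, including the variable of $b$. Links have two properties.
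\begin{enumerate}
\item The block labelings $(p,p)$ and $(q,q)$ extend to the link without using $b$, by the loops. The labeling $(p,q)$ extends with $b$, by $f$.
\item If exactly one of the two blocks is labeled by an operation in $A$, then every extension uses $b$. Otherwise the extension would give an edge of $H$ that leaves $A$.
\end{enumerate}

Given a cut instance, create a block for every vertex and every edge. Use lists to fix the block of $s$ to $p$ and the block of $t$ to $q$. For each edge $e=\{u,v\}$, add links from $e$ to $u$ and from $e$ to $v$. In both links the item $b$ costs $c_i(e)$ in scenario $i$. All other items are free.

For a cut $S\ni s$, label the vertices in $S$ by $p$ and the others by $q$. Label an edge by $q$ if both its ends have label $q$, and by $p$ otherwise. By the first property, this extends to a solution that uses $b$ once for each edge of $\delta S$ and nowhere else. Conversely, given a solution, let $S$ be the set of vertices whose label lies in $A$. Then $s\in S$ and $t\notin S$. By the second property, each edge of $\delta S$ has a link that uses $b$.
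\end{proof}

For the other case we need a theorem of Barto \cite{Bar}. Suppose that finitely many relations on a finite set have ternary polymorphisms $g_0,\dots,g_l$ with
\begin{gather*}
g_0(x,y,z)=x,\qquad g_l(x,y,z)=z,\qquad g_j(x,y,x)=x\ \text{ for all }j,\\
g_j^-=g_{j+1}^-\ \text{ for even }j,\qquad g_j^+=g_{j+1}^+\ \text{ for odd }j.
\end{gather*}
These are known as J\'onsson operations. The theorem states that the relations then have a near-unanimity polymorphism. We apply it to a larger domain, chosen so that near-unanimity there forces repetition on $D$.

\begin{lemma}\label{lem:barto}
If $\pi_1$ and $\pi_2$ are connected in $H_M$, then $h(\Gamma)<\infty$.
\end{lemma}
\begin{proof}
On $D\times\{0,1\}$, consider the following finitely many relations:
\begin{itemize}
\item equality of first coordinates, and equality of second coordinates;
\item every relation of $\Gamma$ and every unary relation on $D$, imposed on first coordinates;
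\item for each $d\in D$, the unary relation $U_d=\{(a,\sigma): a\ne d\text{ or }\sigma=1\}$.
\end{itemize}
By the first two groups, every polymorphism has the form $g\times k$. Here $g$ is a conservative polymorphism of $\Gamma$ acting on first coordinates, and $k$ is a Boolean operation acting on second coordinates. Conversely, such a product is a polymorphism if it preserves every $U_d$.

Let $f_1,\dots,f_r$ give the edges of a path from $\pi_1$ to $\pi_2$ in $H_M$. Consider the ternary operations
\[ x\times\bigl(x\vee(y\wedge z)\bigr),\qquad f_j\times(x\vee z)\quad(j\in[r]),\qquad z\times\bigl(z\vee(x\wedge y)\bigr), \]
where $x,y,z$ denote the three arguments in the respective coordinate. Each of them preserves $U_d$. For the middle ones this holds because $f_j$ returns its first or its third argument. Each of them also satisfies $g(x,y,x)=x$.

The associated edges $\{g^-,g^+\}$ form a walk. The first operation leads from $\pi_1\times\pi_1$ to $\pi_1\times\vee$. The middle ones lead on to $\pi_2\times\vee$, and the last one leads to $\pi_2\times\pi_2$. By inserting loops $p(x,z)$, where $p$ is the current vertex of the walk, we can arrange that odd steps go from $g^-$ to $g^+$ and even steps go from $g^+$ to $g^-$. Adding the two outer projections at the ends gives J\'onsson operations.

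Hence there is a near-unanimity polymorphism $g\times k$, of some arity $m$. Let $g(a_1,\dots,a_m)=d$, and put $\sigma_j=1$ if $a_j=d$ and $\sigma_j=0$ otherwise. All pairs $(a_j,\sigma_j)$ lie in $U_d$, so $k(\sigma_1,\dots,\sigma_m)=1$. Since $k$ is a near-unanimity operation, at least two of the $\sigma_j$ equal $1$. Thus $g$ is repeating, and Lemma~\ref{lem:repeat} applies.
\end{proof}

\begin{theorem}\label{thm:minmax}
Let $\Gamma$ be a finite language.
\begin{enumerate}
\item If $h(\Gamma)<\infty$, then the min-max problem with unbounded $K$ has a polynomial-time $h(\Gamma)$-approximation, and every smaller constant factor is NP-hard.
\item If $h(\Gamma)=\infty$, then $\Gamma$ simulates cuts. For every fixed $K\ge2$ and $\varepsilon>0$, the min-max problem is NP-hard to approximate within $K-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Lemmas~\ref{lem:round} and~\ref{lem:rainbow}. The second follows from Lemmas~\ref{lem:barto} and~\ref{lem:gadget} and Theorem~\ref{thm:cut}.
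\end{proof}

Two problems with precedence-type constraints illustrate the theorem. In both, the nominal problem reduces to a minimum cut.
\begin{itemize}
\item The closure problem has $D=\{0,1\}$ and constraints $x_u\le x_v$. The Boolean majority is a repeating polymorphism of arity three, so $h=2$. The best guarantee for unbounded $K$ is exactly $2$.
\item Let $D=\{0,1,2\}$, with constraints $|x_u-x_v|\le1$. On a path whose ends are fixed to $0$ and $2$, the items $(v,1)$ of the inner vertices form a minimal blocking set. So $h=\infty$, and the best guarantee is exactly $K$.
\end{itemize}

\section{Min-Max Regret Approximation}\label{regret}

For regret the dividing line lies elsewhere, as the closure problem shows.

\begin{example}
Under the constraint $\alpha\le\beta$ on two Boolean variables, the difference $\beta-\alpha$ cannot be written with nonnegative item costs. It is, however, the regret of the scenario with cost $\beta+(1-\alpha)$. Thus a regret objective can charge for two labels being different. We will see that this makes the factor $K$ optimal for the closure problem, although $h=2$.
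\end{example}

A \emph{Pixley operation} of $\Gamma$ is a conservative ternary polymorphism $p$ with
\[ p(x,y,y)=p(y,y,x)=p(x,y,x)=x\qquad\text{for all }x,y\in D. \]

\begin{lemma}\label{lem:nopixley}
If $\Gamma$ has no Pixley operation, then it simulates cuts with shifts.
\end{lemma}
\begin{proof}
Let $Z$ consist of the items $((x,y,y),x)$, $((y,y,x),x)$ and $((x,y,x),x)$ of $I_3$, for all $x\ne y$. No solution uses all of $Z$. Choose a minimal $Z'\subseteq Z$ with this property. The items of $Z'$ belong to distinct variables, each with a list of two labels. For each of these variables, write $0$ for the label in $Z'$ and $1$ for the other label.

The projection $\pi_1$ uses all items of the first and third kind, and $\pi_3$ uses all items of the second and third kind. Hence $Z'$ contains an item of the first kind and one of the second kind.

If $|Z'|=2$, then $\pi_1,\pi_2,\pi_3$ give these two variables the values $01$, $11$ and $10$, and the value $00$ is impossible.

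If $|Z'|\ge3$, use lists to fix all but three of its variables to $0$. Let $T\subseteq\{0,1\}^3$ be the projection of the solutions to the remaining three. By minimality, $T$ contains $100$, $010$ and $001$, but not $000$. If $T$ contains a triple with exactly two ones, then fixing the position of its zero to $0$ leaves the binary relation $\{01,10,11\}$. If $T=\{100,010,001\}$, then its projection to two positions is $\{00,01,10\}$. The only other possibility is $T=\{100,010,001,111\}$.

So we have a gadget of one of two kinds. Below we use copies of it whose other variables are private and have no cost. We only ever identify copies of the same variable of the gadget.

\emph{Case 1: a binary relation containing three of the four pairs.} After renaming labels, it reads $\alpha\le\beta$. Create variables $\alpha_u\le\beta_u$ for every vertex $u$ of the cut instance. Fix $\alpha_s=\beta_s=1$ and $\alpha_t=\beta_t=0$. For every edge $e=\{u,v\}$, create variables $\alpha_e,\beta_e$ with
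\[ \alpha_e\le\beta_u,\qquad\alpha_e\le\beta_v,\qquad\alpha_u\le\beta_e,\qquad\alpha_v\le\beta_e. \]
Give scenario $i$ the objective
\[ \sum_{e=\{u,v\}}c_i(e)\bigl[(\beta_e-\alpha_e)+(\beta_u-\alpha_u)+(\beta_v-\alpha_v)\bigr]. \]
Replacing each term $-\alpha$ by $1-\alpha$ gives nonnegative item costs and only adds a constant $d_i$. Every solution satisfies
\[ \beta_e\ge\max\{\alpha_u,\alpha_v\},\qquad \alpha_e\le\min\{\alpha_u,\alpha_v\}+(\beta_u-\alpha_u)+(\beta_v-\alpha_v). \]
So the bracket is at least $|\alpha_u-\alpha_v|$, and the cut $\{u:\alpha_u=1\}$ costs no more than the objective. Conversely, for a given cut, let $\alpha_u=\beta_u$ be its indicator, and put $\alpha_e=\min\{\alpha_u,\alpha_v\}$ and $\beta_e=\max\{\alpha_u,\alpha_v\}$. This attains equality.

\emph{Case 2: the relation $T$ of odd parity.} Create a variable $\alpha_u$ for every vertex, with $\alpha_s=1$ and $\alpha_t=0$. For every edge $e=\{u,v\}$, impose $T(\alpha_u,\beta_e,0)$ and $T(\alpha_v,\beta_e,\zeta_e)$. These force $\zeta_e=|\alpha_u-\alpha_v|$. Put cost $c_i(e)$ on $\zeta_e=1$.
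\end{proof}

Now suppose that $\Gamma$ has a Pixley operation $p$. Then $p(x,p(x,y,z),z)$ is a conservative ternary near-unanimity polymorphism, so feasibility can be tested in polynomial time. Moreover, every relation preserved by it is determined by its projections to pairs of coordinates \cite{BP}.

We show that the solution set decomposes in a series-parallel fashion. Decompositions of this kind are familiar from the study of conservative constraints (see \cite{Bul}). Fix a feasible instance. A \emph{part} is a nonempty set obtained by shrinking some lists and projecting the solutions to a nonempty set of variables. Parts are preserved by $p$, and their projections to pairs of variables can be computed in polynomial time.

\begin{lemma}\label{lem:decomp}
Let $\Y$ be a part that uses more than one item. In polynomial time, one can write $\Y$ either as a product $\Y_1\times\Y_2$ or as a union $\Y_1\cup\Y_2$ of two parts that use disjoint sets of items.
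\end{lemma}
\begin{proof}
If $\Y$ has a single variable, split its labels. Otherwise, let $D_u$ and $\Y_{uv}$ be the projections of $\Y$ to one and two variables. Call $u$ and $v$ \emph{dependent} if $\Y_{uv}\ne D_u\times D_v$. If the graph of dependent pairs is disconnected, then $\Y$ is a product, because it is determined by the sets $\Y_{uv}$. So assume that this graph is connected.

Fix $u$. For $v\ne u$ and $a,b\in D_u$, write $a\equiv_vb$ if $a$ and $b$ have a common neighbor in $\Y_{uv}$. If $(a,c),(b,c),(b,d)\in\Y_{uv}$, then applying $p$ gives $(a,d)\in\Y_{uv}$. Thus $a\equiv_vb$ holds exactly if $a$ and $b$ have the same neighbors. In particular, $\equiv_v$ is an equivalence relation, and it has at least two classes if $u$ and $v$ are dependent.

We claim that a class of $\equiv_v$ and a class of $\equiv_w$ are always nested or disjoint. Otherwise there are $a,b,c\in D_u$ with
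\[ a\equiv_vb,\qquad b\not\equiv_vc,\qquad b\equiv_wc,\qquad a\not\equiv_wb. \]
Take $y\in\Y$ with $y_u=b$. There are $x,z\in\Y$ with $x_u=a$, $x_v=y_v$, $z_u=c$ and $z_w=y_w$. The element $r=p(x,y,z)\in\Y$ has $r_v=z_v$ and $r_w=x_w$. So $r_u\equiv_vc$, which excludes $r_u\in\{a,b\}$. Also $r_u\equiv_wa$, which excludes $r_u=c$. This contradicts the conservativity of $p$ and proves the claim.

Say that a partition of $\Y$ into two nonempty sets is \emph{visible} at $v$ if the label of $v$ determines the side. We need a partition that is visible at every variable. Start with any partition that is visible at one variable. Suppose that the current partition is visible on a proper subset $U$ of the variables. Choose dependent variables $u\in U$ and $v\notin U$.

For each $w\in(U\cup\{v\})\setminus\{u\}$, the relation $\equiv_w$ on $D_u$ has at least two classes. For $w=v$ this follows from dependence. For $w\in U$ it holds because equivalent labels lie on the same side of the current partition. Let $C$ be a largest class among all these relations. It is a proper subset of $D_u$, and by the claim it is a union of classes of each of them. Hence the partition according to whether $x_u\in C$ is visible on $U\cup\{v\}$. Repeating this step gives the required partition. Its two sides are obtained by shrinking a list, so they are parts.
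\end{proof}

Recursive application gives a binary tree of product nodes and union nodes. Its leaves correspond one-to-one to the items that some solution uses, so it has polynomial size. A solution amounts to a \emph{selection} of nodes: the root, both children of each selected product node, and one child of each selected union node. We use the natural flow relaxation on this tree. Stronger relaxations on such trees are used in \cite{LXZ}.

\begin{lemma}\label{lem:pixley}
If $\Gamma$ has a Pixley operation, then $h(\Gamma)\le2^{|D|-1}$. The min-max regret problem has a polynomial-time $h(\Gamma)$-approximation for unbounded $K$, and an FPTAS for fixed $K$.
\end{lemma}
\begin{proof}
Let $\rho(\tau)$ be the largest size of a minimal blocking set of the part at node $\tau$. The minimal blocking sets of a product are those of its two factors. The minimal blocking sets of a union consist of one minimal blocking set from each side, because the sides use disjoint items. So $\rho$ equals $1$ at a leaf, the maximum over the children at a product node, and the sum over the children at a union node.

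On the path from the root to a leaf $(v,a)$, every union node reduces the set of labels of $v$. The path therefore has at most $|D|-1$ union nodes, and $\rho_0:=\rho(\text{root})\le2^{|D|-1}$. As the instance is arbitrary, $h(\Gamma)\le2^{|D|-1}$. By definition, $\rho_0\le h(\Gamma)$.

Compute bottom-up the minimum cost $o_i(\tau)$ of each part in each scenario $i$. If $\tau$ is a child of a union node $\sigma$, put $r_i(\tau)=o_i(\tau)-o_i(\sigma)\ge0$. For all other nodes put $r_i(\tau)=0$. By induction on the tree, the regret of a solution in scenario $i$ is the sum of $r_i(\tau)$ over its selected nodes.

Minimize $\max_i\sum_\tau r_i(\tau)y_\tau$ over all $y\ge0$ with the following properties. The root has value $1$, each child of a product node has the value of its parent, and the values of the children of a union node add up to the value of their parent. This LP is a relaxation of the regret problem.

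Now select nodes top-down so that $y_\tau\ge\rho(\tau)/\rho_0$ for every selected node. The root satisfies this. At a product node, both children inherit it. At a union node, $y$ and $\rho$ are both additive, so at least one child satisfies it. Every selected node has $y_\tau\ge1/\rho_0$, so each regret is at most $\rho_0$ times the LP value.

For fixed $K$, read leaves as arcs, products as series compositions and unions as parallel compositions. Precede the subgraph of each node $\tau$ by an arc with costs $r_i(\tau)$. Solutions become paths and regrets become lengths, so the FPTAS for min-max shortest path \cite{ABV07} applies.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $\Gamma$ be a finite language.
\begin{enumerate}
\item If $\Gamma$ has a Pixley operation, then the min-max regret problem has an FPTAS for every fixed $K$. For unbounded $K$ it has a polynomial-time approximation with factor $h(\Gamma)\le2^{|D|-1}$, and every smaller constant factor is NP-hard.
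\item Otherwise $\Gamma$ simulates cuts with shifts. For every fixed $K\ge2$ and $\varepsilon>0$, the min-max regret problem is NP-hard to approximate within $K-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Lemmas~\ref{lem:pixley} and~\ref{lem:rainbow}. The second follows from Lemma~\ref{lem:nopixley} and Theorem~\ref{thm:cut}.
\end{proof}

The closure problem has no Pixley operation, since such an operation would map the pairs $11$, $01$, $00$ to $10$. Its best guarantee is therefore $2$ for min-max and $K$ for regret. In contrast, choosing one item from each of a number of groups of size $d$ corresponds to $\Gamma=\emptyset$ and $|D|=d$. The operation that returns $z$ if $x=y$, and $x$ otherwise, is a Pixley operation, and $h=d$. So the best guarantee for unbounded $K$ is exactly $d$ under both criteria.

Together with the midpoint method, Theorems~\ref{thm:minmax} and~\ref{thm:regret} give the following.

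\begin{corollary}\label{cor:all}
Assume $\mathrm{P}\ne\mathrm{NP}$, and let $\Gamma$ be a finite language whose nominal problem is solvable in polynomial time. For each of the two criteria, exactly one of the following holds. Either the guarantee $K$ of the midpoint method is best possible for every $K$, or there is a polynomial-time algorithm whose guarantee is a constant independent of $K$.
\end{corollary}

\section{Conclusions}\label{conc}

Scenario aggregation turns a good algorithm for few scenarios into an improvement over the midpoint method for many scenarios. We showed that for $s$-$t$ cut no improvement exists, not even by an additive $\varepsilon$ for a single value of $K$. For problems given by a finite constraint language, cuts are the only obstacle, and the aggregation principle holds in a much stronger form. Beating the factor $K$ by any amount, for any one $K\ge2$, implies a constant guarantee for all $K$. The best such constant is the size of the largest minimal blocking set.

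Our hard instances are very large compared with $K$, so they leave room for guarantees that depend on the size of the graph. The classification does not cover structures such as spanning trees and matchings, which are not given by a finite language in the above way. For min-max problems with $h(\Gamma)<\infty$, it also remains to determine the best guarantee for each fixed $K$.

\end{document}
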